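# A finite-dimensional proof of the LMI approximation theorem for cones of positive semidefinite forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Many relaxations in polynomial optimization replace a cone of non-negative forms by a smaller cone described by linear matrix inequalities (LMI). Zuluaga, Vera and Peña constructed sequences of such cones that exhaust the interior of the cone of forms non-negative on $D$. Here $D$ is $\mathbb{R}^n$ or a pointed cone defined by finitely many homogeneous polynomial inequalities. Their proof invokes the representation theorems of Reznick, Pólya and Schmüdgen.

We prove their theorem without citing any result from real algebraic geometry. The cones are theirs, except that in the semialgebraic case one redundant linear constraint is included to make them nested. Convergence follows in every case from one lemma of finite-dimensional convexity. For semialgebraic domains the lemma is applied twice, and the two applications are linked by factoring a difference of powers. The argument gives no rate of convergence.

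## 1 Introduction

Since the work of Lasserre [12] and Parrilo [13], it has become routine to approximate a polynomial optimization problem by a sequence of semidefinite programs. For copositive problems, linear programs can serve the same purpose [6]. Zuluaga, Vera and Peña [26] brought these schemes together by studying the cone $P_{n,m}(D)$ of forms of degree $m$ that are non-negative on a cone $D\subseteq\mathbb{R}^n$. Their main result [26, Thm. 2] provides convergent inner LMI approximations when $D$ is $\mathbb{R}^n$, $\mathbb{R}^n_+$ or a pointed semialgebraic cone, and polyhedral approximations when $D$ is in addition polyhedral.

The difficulty of that theorem lies in the convergence. In [26] it is deduced from three separate results: Reznick's theorem [17] for $\mathbb{R}^n$, Pólya's theorem [14] for pointed polyhedral domains, and Schmüdgen's theorem [21] for pointed semialgebraic domains.

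In this paper we treat all three cases with one short argument. We take for granted only two facts about finite-dimensional spaces [18, Thm. 11.3 and Cor. 32.3.2]:

- Two disjoint nonempty convex sets can be weakly separated by a nonzero linear functional.
- A linear function on a nonempty compact convex set attains its minimum at an extreme point.

If a form has no certificate of non-negativity, we separate it from the certified forms by an extreme functional. After extending this functional to forms of degree two higher, we find that it is evaluation at a point of $D$. The form is then not positive at that point.

The shortest earlier routes that we know are of two kinds. Averkov [2], simplifying Berr and Wörmann [3] and Schweighofer [24], starts from Pólya's theorem and derives Handelman's theorem [7] by a penalty argument. He reaches Schmüdgen's theorem through an approximation lemma and the Krivine–Stengle Positivstellensatz [11, 25]. The sum-of-squares form of Reznick's theorem then follows, as observed by Scheiderer (see [19]). Alternatively, one can use the Archimedean representation theorem, which Burgdorf, Scheiderer and Schweighofer [5] prove by infinite-dimensional separation and the Krein–Milman theorem. To obtain Schmüdgen's theorem this way, one verifies the Archimedean hypothesis, again by the Krivine–Stengle theorem. Both routes therefore rest on the theory of real closed fields. The proof below needs neither that theory, nor infinite-dimensional convexity, nor penalty or approximation estimates.

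Several ideas are borrowed.

- The argument that extreme positive functionals are multiplicative, which is Step 3 of our lemma, goes back to Krivine [11] and to Bonsall, Lindenstrauss and Phelps [4]. It was developed by Handelman, and our closest model is [5, Prop. 4.1].
- The statement of the lemma could be derived from the Archimedean representation theorem in a ring of homogeneous fractions, as in [3, 20]. Related certificates are due to Putinar and Vasilescu [16] and Schulze [23, Prop. 3.10].
- The plan of certifying a ball constraint first comes from [21, 3]. Hypotheses on the constraints at infinity, which is the role pointedness plays here, have been used in [15, 10, 23].

Our contribution is the proof, and specifically two shortcuts in it. A single extension step keeps the extreme point argument finite-dimensional. Identity (8), together with pointedness, then lets the lemma do the work of the Krivine–Stengle theorem.

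We do not recover Schmüdgen's theorem for arbitrary compact sets (see Remark 3), nor degree bounds such as those in [17, 8]. The theorem of [26] requires neither.

Section 2 fixes notation and states the theorem. Section 3 proves the lemma. Sections 4, 5 and 6 apply it to $\mathbb{R}^n$, to pointed polyhedral cones and to pointed semialgebraic cones, which completes the proof. Section 7 is a supplement. It shows that a discretization suffices if one asks only for some explicit approximating sequence, rather than the sequences of [26].

## 2 Preliminaries and main result

### 2.1 Forms and domains

Fix $n\ge1$. Let $H_k$ be the space of real forms of degree $k$ in $x=(x_1,\dots,x_n)$, and put

$$\rho:=x_1^2+\cdots+x_n^2 .$$

As in [26, Sec. 6], a *semialgebraic cone* is a set

$$D=\{x\in\mathbb{R}^n:\ \phi_i(x)\ge0,\ i=1,\dots,q\},\tag{1}$$

where the $\phi_i$ are forms of positive degree. The case $q=0$ is $D=\mathbb{R}^n$. Throughout the paper, $D$ is given by (1).

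A form is *psd in $D$* if it is non-negative on $D$, and *pd in $D$* if it is positive on $D\setminus\{0\}$. The forms in $H_m$ that are psd in $D$ make up the cone $P_{n,m}(D)$. Since $P_{n,0}(D)=\mathbb{R}_+$ needs no approximation, we assume $m\ge1$.

The cone $D$ is *pointed* if no nonempty sum of nonzero elements of $D$ vanishes. In that case some linear form $a^{\mathrm T}x$ is pd in $D$. Indeed, the convex hull of the unit vectors in $D$ is compact and misses the origin, so we can take for $a$ its point of least norm. If $D=\{0\}$, any $a$ will do.

**Observation 1** *Every $\theta\in\operatorname{int}(P_{n,m}(D))$ is pd in $D$.*

*Proof.* Let $u\in D\setminus\{0\}$. For small $\epsilon>0$ the form $\theta-\epsilon(u^{\mathrm T}x)^m$ is psd in $D$. Evaluate it at $u$. □

### 2.2 Cones of certificates

**Definition 1** A *graded semiring* $Q$ is a family of convex cones $Q_k\subseteq H_k$, $k\ge0$, each containing $0$, such that $1\in Q_0$ and $Q_jQ_k\subseteq Q_{j+k}$. For $f\in H_k$ we write $f\in Q$ to mean $f\in Q_k$.

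Forms $f_1,\dots,f_p$ of positive degree give two examples.

- $C(f_1,\dots,f_p)$ consists of the forms that are non-negative combinations of products $f_1^{\alpha_1}\cdots f_p^{\alpha_p}$.
- $E(f_1,\dots,f_p)$ consists of the forms that are sums of terms $\psi^2\prod_{i\in I}f_i$, with $\psi$ a form and $I\subseteq\{1,\dots,p\}$.

The first is contained in the second. For $p=0$ the second is the family $\Sigma$ of sums of squares.

Given a graded semiring $Q$ and $s\in Q$, let $Q^s$ consist of the forms $f$ such that $s^rf\in Q$ for some $r\ge0$. Then $Q^s$ is a graded semiring containing $Q$, and $(Q^s)^s=Q^s$.

**Observation 2** *Let $Q$ be a graded semiring. A form lies in $\operatorname{int}(Q_k)$ if and only if it is a combination, with strictly positive coefficients, of elements of $Q_k$ that span $H_k$. Consequently, $s\in\operatorname{int}(Q_2)$ implies $s^k\in\operatorname{int}(Q_{2k})$ for all $k$.*

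*Proof.* Perturbing the coefficients of such a combination fills a neighborhood of it. Conversely, an interior point $f$ is the average of the forms $f\pm h$, where $h$ runs over a basis of sufficiently small forms. For the last claim, write $s$ as such a combination and expand $s^k$. □

### 2.3 The approximation theorem

The following is [26, Thm. 2], with the approximating cones written out.

**Theorem 1** *Let $m\ge1$, and let $D$, $w$ and $Q$ be as in one of the following cases.*

*(a) $D=\mathbb{R}^n$, $w=\rho$, and $Q$ is $\Sigma$ or $C\big((x_i\pm x_j)^2:\,1\le i,j\le n\big)$.*

*(b) $D$ is pointed, the $\phi_i$ are linear, $w=\phi_1+\dots+\phi_q$, and $Q$ is $E(\phi_1,\dots,\phi_q)$ or $C(\phi_1,\dots,\phi_q)$. This includes $D=\mathbb{R}^n_+$.*

*(c) $D$ is pointed, $w$ is a linear form that is pd in $D$, and $Q=E(w,\phi_1,\dots,\phi_q)$.*

*Then the cones*

$$K^r:=\{\theta\in H_m:\ w^r\theta\in Q\},\qquad r=0,1,\dots,$$

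*have the following properties.*

*(i) $K^r\subseteq K^{r+1}\subseteq P_{n,m}(D)$ for all $r$.*

*(ii) $\operatorname{int}(P_{n,m}(D))\subseteq\bigcup_{r\ge0}K^r$.*

*(iii) For each $r$ there are explicit linear maps $\mathcal L,\mathcal T$ such that*

$$K^r=\{\theta\in H_m:\ \mathcal L\theta=\mathcal T\Phi\ \text{ for some }\Phi\succeq0\}.\tag{2}$$

*(iv) For the second choice of $Q$ in (a) and (b), the cone $K^r$ is polyhedral, and (2) holds with a vector $\Phi\ge0$.*

*Proof.* In each case the elements of $Q$ are psd in $D$, and $w$ belongs to $Q$ and is pd in $D$. To see the last point in (b), note that if $u\in D$ and $w(u)=0$, then every $\phi_i$ vanishes at $u$. Hence $-u\in D$, and so $u=0$. These facts give (i).

For (iii) and (iv), put $\mathcal L\theta:=w^r\theta$, a form of degree $N=m+r\deg w$.

If $Q=E(f_1,\dots,f_p)$, then $Q_N$ consists of the forms

$$\mathcal T\Phi:=\sum_I\big(\sigma_I^{\mathrm T}\Phi_I\sigma_I\big)\prod_{i\in I}f_i,\qquad\Phi\succeq0 .$$

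Here $I$ runs over the sets for which $(N-\sum_{i\in I}\deg f_i)/2$ is a non-negative integer, $\sigma_I$ is the vector of monomials of that degree, and the $\Phi_I$ are the diagonal blocks of $\Phi$. An empty sum is zero.

If $Q=C(f_1,\dots,f_p)$, then $Q_N$ is generated by finitely many products. Let $\Phi\ge0$ list their coefficients and let $\mathcal T\Phi$ be the resulting form. This gives (iv). Placing the coefficients on the diagonal of a matrix gives (iii).

Property (ii) follows from Observation 1 and Propositions 1, 2 and 3 below. □

## 3 A certificate for positive definite forms

**Lemma 2** *Let $Q$ be a graded semiring containing $\phi_1,\dots,\phi_q$, and let $s\in\operatorname{int}(Q_2)$ be psd in $\mathbb{R}^n$. Then every form $\theta$ of even degree that is pd in $D$ belongs to $Q^s$.*

*Proof.* Replacing $Q$ by $Q^s$, we may assume that

$$sf\in Q\ \Longrightarrow\ f\in Q.\tag{3}$$

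Suppose that $\theta\notin Q$. We shall find a nonzero point of $D$ at which $\theta\le0$.

Let $B_j$ be the set of linear functionals on $H_{2j}$ that are non-negative on $Q_{2j}$ and equal to $1$ at $s^j$. By Observation 2, $s^j\pm f\in Q$ for all small $f\in H_{2j}$. Every $y\in B_j$ satisfies $|y(f)|\le1$ for those $f$, so the closed convex set $B_j$ is compact. Also, a nonzero functional that is non-negative on $Q_{2j}$ is positive at the interior point $s^j$. Separation therefore gives:

$(*)$ *If a nonempty convex subset of $H_{2j}$ misses $Q_{2j}$, then some element of $B_j$ is non-positive on it.*

Fix $k\ge1$ at least as large as the degrees of $\theta,\phi_1,\dots,\phi_q$. For $f\in H_{2j}$ with $j\le k$, write $\hat f:=s^{k-j}f\in H_{2k}$.

*Step 1: an extreme functional.* By (3), $\hat\theta\notin Q$. By $(*)$, some $y\in B_k$ satisfies $y(\hat\theta)\le0$. Minimizing $y(\hat\theta)$ over $B_k$, we may take $y$ to be an extreme point of $B_k$.

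*Step 2: extension by two degrees.* This step is an instance of the M. Riesz extension argument. The set $\{sf:\ f\in H_{2k},\ y(f)<0\}$ is nonempty and convex, and it misses $Q$ by (3). By $(*)$, some $z\in B_{k+1}$ is non-positive on it.

For $f\in H_{2k}$ and $t>y(f)$ we have $y(f-ts^k)<0$, so $z(sf)\le t$. Thus $z(sf)\le y(f)$. The same holds for $-f$, and hence

$$z(sf)=y(f)\qquad\text{for all }f\in H_{2k}.\tag{4}$$

*Step 3: multiplicativity.* For $g\in H_2$ put $\lambda(g):=z(gs^k)$, so that $\lambda(s)=1$. Given $g$, let $h:=\epsilon\,(g-\lambda(g)s)$, with $\epsilon>0$ so small that $s\pm h\in Q$. Since $\lambda(h)=0$, the two functionals

$$f\mapsto z\big((s\pm h)f\big)$$

belong to $B_k$. By (4) their midpoint is the extreme point $y$, so they coincide. Thus $z(hf)=0$, that is,

$$z(gf)=\lambda(g)\,z(sf)\qquad\text{for all }g\in H_2,\ f\in H_{2k}.$$

In other words, inside $z$ any quadratic factor $g$ can be replaced by $\lambda(g)s$. Doing so one factor at a time gives

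$$z(g_0g_1\cdots g_k)=\lambda(g_0)\lambda(g_1)\cdots\lambda(g_k)\qquad\text{for all }g_0,\dots,g_k\in H_2.\tag{5}$$

*Step 4: the point.* Consider the symmetric matrix $X_{ij}:=\lambda(x_ix_j)$. By (5),

$$X_{ij}X_{i'j'}=z(x_ix_jx_{i'}x_{j'}s^{k-1})=X_{ij'}X_{i'j}.$$

So $X$ has rank at most one, and $X=\pm uu^{\mathrm T}$ for some $u\in\mathbb{R}^n$. Since $1=\lambda(s)=\pm s(u)$ and $s$ is psd, the sign is positive and $s(u)=1$. In particular $u\ne0$.

Thus $\lambda$ is evaluation at $u$. By (5) so is $z$, because every monomial of even degree is a product of quadratic ones. Now (4) gives

$$y(\hat f)=f(u)\qquad\text{for every form $f$ of even degree at most }2k.\tag{6}$$

Hence $\theta(u)=\theta(-u)\le0$. Since $y$ is non-negative on $Q_{2k}$, equation (6) also gives $\phi_i(u)\ge0$ when $\phi_i$ has even degree, and $\phi_i(u)\phi_j(u)\ge0$ when both have odd degree. The constraints of odd degree are therefore all non-negative at $u$ or all non-positive at $u$. So $u\in D$ or $-u\in D$, contradicting the assumption that $\theta$ is pd in $D$. □

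## 4 Psd forms in $\mathbb{R}^n$

The squares $(x_i\pm x_j)^2$ span $H_2$, and their sum over all $i$, $j$ and both signs is $4n\rho$. By Observation 2,

$$\rho\in\operatorname{int}(Q_2)\quad\text{for every graded semiring $Q$ containing these squares.}\tag{7}$$

**Proposition 1** *In case (a) of Theorem 1, every $\theta\in H_m$ that is pd in $\mathbb{R}^n$ lies in some $K^r$.*

*Proof.* Such a form has even degree. By (7), Lemma 2 applies with $s=\rho$. □

**Remark 1** For $Q=\Sigma$ this is the consequence of Reznick's theorem used in [26, Prop. 1]. The other choice of $Q$ supplies (iv) for the polyhedral cone $\mathbb{R}^n$, a case not worked out in [26]. See [1] for a different linear programming certificate of positive definiteness, and [22, Sec. 4] for certificates generated by finitely many squares on compact sets.

## 5 Copositive forms and psd forms over pointed polyhedral cones

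**Proposition 2** *In case (b) of Theorem 1, every $\theta\in H_m$ that is pd in $D$ lies in some $K^r$.*

*Proof.* Since $D$ contains no line, the linear forms $\phi_i$ span $H_1$. Their products $\phi_i\phi_j$ then span $H_2$, so

$$s:=w^2=\sum_{i,j}\phi_i\phi_j$$

lies in $\operatorname{int}(Q_2)$ by Observation 2. Apply Lemma 2 to whichever of $\theta$ and $w\theta$ has even degree. □

For $\phi_i=x_i$ and $Q=C(x_1,\dots,x_n)$, we recover Pólya's conclusion that $(x_1+\dots+x_n)^r\theta$ has non-negative coefficients for some $r$. Substituting $x_i^2$ for $x_i$ shows that $\rho^r\theta(x_1^2,\dots,x_n^2)$ is a sum of squares, which is the criterion of [13] and [26, Sec. 4].

## 6 Psd forms over pointed semialgebraic cones

For a general pointed cone, $w^2$ need not be an interior point of $Q_2$. We first use the multiplier $\rho$, which is interior by (7), and then exchange it for a multiple of $w^2$.

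**Proposition 3** *Let $w$ be a linear form that is pd in $D$, and let $Q$ be a graded semiring containing $E(\phi_1,\dots,\phi_q)$. If $\theta\in H_m$ is pd in $D$, then $w^r\theta\in Q$ for some $r$.*

*Proof.* The unit vectors in $D$ form a compact set. Hence we can choose $c>0$ such that, with $s:=cw^2$, the form $s-\rho$ is pd in $D$. By (7) and Lemma 2, $\rho^N(s-\rho)\in Q$ for some $N$. Factoring $s^N-\rho^N$ gives

$$s^N(s-\rho)=\rho^N(s-\rho)+(s-\rho)^2\sum_{j=0}^{N-1}s^j\rho^{N-1-j}.\tag{8}$$

The last term is a sum of squares, so $s-\rho\in Q^s$.

By (7), $\rho$ is interior to the convex cone $(Q^s)_2$. Therefore so is $s=\rho+(s-\rho)$. Lemma 2, applied now to $Q^s$ and $s$, shows that whichever of $\theta$ and $w\theta$ has even degree belongs to $(Q^s)^s=Q^s$. Since $s=cw^2$, the claim follows. □

This completes the proof of Theorem 1.

**Remark 2** The cones in [26, (13)–(14)] use $Q=E(\phi_1,\dots,\phi_q)$, and Proposition 3 applies to them as they stand. We include the redundant constraint $w\ge0$ in case (c) only to ensure $K^r\subseteq K^{r+1}$, which can otherwise fail. For example, take $n=1$, $\phi_1=x^5$, $w=x$ and $m=2$. Then $x^2\in E(\phi_1)$, but $x^3\notin E(\phi_1)$.

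**Remark 3** The proof uses the fact that the inequalities (1) have no nonzero solution with $w=0$. For the homogenized description of a set, this is stronger than compactness of the set. For instance, $1-x_1^2-x_2^4\ge0$ defines a compact subset of $\mathbb{R}^2$, yet the inequalities $x_3\ge0$ and $x_3^4-x_1^2x_3^2-x_2^4\ge0$ hold on the whole $x_1$-axis. Schmüdgen's theorem covers such descriptions, whereas the pointedness hypothesis of [26] excludes them.

## 7 Approximations without multipliers

Theorem 1 concerns particular cones, whose members come with algebraic certificates. If any explicit sequence is acceptable, one can instead discretize the domain with a safety margin, a familiar device in semi-infinite programming (see [9] for discretization methods). The following version makes the cones nested. It uses only Observation 1.

For $f\in H_d$, let $\|f\|_1$ be the sum of the absolute values of its coefficients, and put $\delta_r(f):=2^{-r}d\,\|f\|_1$. With $S:=\{x:\|x\|_\infty=1\}$, define

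$$G_r:=\{v\in S\cap2^{-r}\mathbb{Z}^n:\ \phi_i(v)\ge-\delta_r(\phi_i),\ i=1,\dots,q\},$$

$$L^r:=\{\theta\in H_m:\ \theta(v)\ge\delta_r(\theta)\ \text{ for all }v\in G_r\}.$$

**Proposition 4** *For every $D$ of the form (1) and every $m\ge1$, the cones $L^r$ are polyhedral and satisfy (i) and (ii) of Theorem 1.*

*Proof.* The set $G_r$ is finite and $\|\cdot\|_1$ is a maximum of finitely many linear functionals, so $L^r$ is polyhedral.

Let $u\in G_{r+1}\cup(D\cap S)$, and round each coordinate of $u$ to a nearest multiple of $2^{-r}$. This gives a point $v\in S$. A monomial of degree $d$ changes by at most $d\,2^{-r-1}$, so $|f(u)-f(v)|\le\delta_{r+1}(f)$ for every form $f$. Taking $f=\phi_i$ shows that $v\in G_r$. Taking $f=\theta\in L^r$ then shows that $\theta(u)\ge\delta_{r+1}(\theta)\ge0$. This proves (i).

If $\theta$ lies in no $L^r$, choose $v_r\in G_r$ with $\theta(v_r)<\delta_r(\theta)$. Any limit point $u$ of the $v_r$ lies in $D\cap S$ and satisfies $\theta(u)\le0$. Observation 1 now gives (ii). □
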